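\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\ba}{\mathbf{a}}

\title{Strategic delegation with many stages:\\ when do late movers earn more?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study the pure-strategy subgame perfect equilibria of an $n$-firm Stackelberg market with strategic delegation, inverse demand $a-Q$ and cost $cq+dq^2/2$. For $d=0$, Lekeas and Stamatopoulos (2011) stated that incentive rates and profits rise strictly with the order of moves. We prove that an equilibrium with this ranking exists for every $n$ if $d\ge 2/9$, and that there is no other equilibrium outcome if $d\ge 1/2$. For $d=0$ we find the exact range of the ranking: it holds in some equilibrium if and only if $n\le5$. The earlier statement is therefore false from six firms on. For $d=0$ and $n\ge5$ we also construct a continuum of equilibria in which only the last three firms produce, and we determine the highest equilibrium price.
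\end{abstract}

\noindent{\small\emph{Keywords}: Sequential competition; delegation; late-mover advantage; convex costs; limit pricing}

\section{Introduction}

In a Stackelberg market, the order in which firms commit to their quantities determines how profits are shared. Gal-Or (1985) established that the leader of a symmetric duopoly does better than the follower when reaction functions slope down. Boyer and Moreaux (1986) and Anderson and Engers (1992) found an early-mover advantage in hierarchies of $n$ firms. Pal and Sarkar (2001) solved the linear hierarchy with unequal costs when all firms are active. Hinnosaar (2021, 2024) treated more general demands and orders of play, and Badev, Pavlov and Zlatanov (2026) analyzed the hierarchy with identical quadratic costs. In these models quantities are chosen to maximize profit.

Vickers (1985), Fershtman and Judd (1987) and Sklivas (1987) showed that owners may prefer to give their managers a different objective. In a Stackelberg duopoly, delegation of this kind moves the advantage to the follower (Ludwick 1994; Kopel and L\"offler 2008). The closest work to ours is Lekeas and Stamatopoulos (2011), henceforth LS. For $n$ firms with linear demand and linear costs, they state that the first mover sets a zero incentive rate, that later movers set successively higher rates, and that equilibrium profits satisfy
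\begin{equation}\label{rank}
u_n>u_{n-1}>\cdots>u_1 .
\end{equation}
They ask whether their results survive beyond the linear specification. Later papers obtained equivalences between Cournot and Stackelberg outcomes under delegation (Stamatopoulos 2016; Michelacakis 2016) and considered hyperbolic demand (Delbono and Lambertini 2023). We know of no result that establishes (\ref{rank}) for arbitrary $n$ with convex costs, or that questions it with linear costs.

This paper studies the game of LS with inverse demand $a-Q$ and cost $cq+dq^2/2$, so that their model is the case $d=0$. Equilibrium always means subgame perfect equilibrium in pure strategies. There are two main results.

First, if $d\ge2/9$, an equilibrium with the ranking (\ref{rank}) exists for every $n$. If $d\ge1/2$, its outcome is the only equilibrium outcome. The same statements hold with linear costs and differentiated goods, when the substitutability parameter is at most $9/10$ and $4/5$, respectively.

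Second, if $d=0$, an equilibrium with the ranking (\ref{rank}) exists if and only if $n\le5$. This corrects the theorem of LS. Their argument treats each manager's payoff, with later reactions substituted in, as concave in his own quantity. Concavity can fail when a manager has two or more successors, because one successor may produce a limit quantity that excludes the other. Such nonconcavities are familiar from entry deterrence (Dixit 1979; Gilbert and Vives 1986). With six or more firms, the last owner can create one at a profit by \emph{cutting} his incentive rate. The deviation remains profitable for small $d>0$, so some lower bound on $d$ is needed for the equilibrium of the first result.

The linear-cost game still has equilibria. For $n\ge5$ we construct a continuum of them in which only the last three firms produce, and we show that the highest equilibrium price is $c+(\sqrt2-1)(a-c)/8$.

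Section 2 sets up the game, Section 3 contains the results and Section 4 discusses what remains open. The longer proofs are collected in the Appendix.

\section{The framework}

There are $n\ge2$ firms. The price is $P=a-Q$, where $Q=q_1+\cdots+q_n$.\footnote{LS truncate the price at zero. With $d=0$, a manager whose incentive rate exceeds $c$ then has no optimal quantity. If rates are confined to $[0,c)$, positive output at a zero price is strictly worse than no output, so truncation changes no best reply. Proposition 2 and its proof hold unchanged in that version, provided the rates (\ref{star}) are below $c$.} Each firm has cost $cq+dq^2/2$, with $a>c$ and $d\ge0$. We write $A=a-c$ and call $m=P-c=A-Q$ the \emph{margin}. The owner and the manager of firm $i$ maximize, respectively,
\[
u_i=mq_i-\tfrac d2q_i^2\qquad\text{and}\qquad T_i=u_i+a_iq_i .
\]
In stage 0 the owners simultaneously choose the incentive rates $a_i\ge0$, and the profile $\ba=(a_1,\dots,a_n)$ becomes public. In stage $i=1,\dots,n$, manager $i$ observes all earlier choices and selects $q_i\ge0$. We call this game $G_S$ and study its pure-strategy subgame perfect Nash equilibria (SPNE).

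The model also covers differentiated goods. Suppose that costs are $cq_i$ and prices are $a-q_i-\gamma\sum_{j\ne i}q_j$, with $0<\gamma\le1$. Dividing payoffs by $\gamma$ gives $G_S$ with $A/\gamma$ and $a_i/\gamma$ in place of $A$ and $a_i$, and with $d=2(1-\gamma)/\gamma$. Thus $d\ge2/9$ means $\gamma\le9/10$, and $d\ge1/2$ means $\gamma\le4/5$.

A \emph{continuation equilibrium} is a pure SPNE of stages $1,\dots,n$ for given $\ba$. One always exists. A quantity above $A+\max_ja_j$ gives its manager a negative payoff and makes zero the only best reply of all later managers, so quantities can be confined to a compact interval. A game of perfect information with finitely many stages, compact intervals of actions and continuous payoffs has a pure SPNE (Harris 1985; see also Hellwig and Leininger 1987).

In every SPNE of $G_S$ we have $u_i\ge0$ for all $i$. Indeed, owner $i$ can set $a_i=0$, and his manager then maximizes profit and is free to produce nothing.

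\section{Results}

\subsection{Quantity stages}

Fix $\ba$ and any continuation equilibrium. No tie-breaking rule is imposed. A \emph{stage-$i$ history} is a vector $(q_1,\dots,q_i)$, with $0\le i\le n$. Its \emph{total} is $S=q_1+\cdots+q_i$. Its \emph{margin} is the value of $m$ reached when the later managers follow their strategies. Define
\[
K_n=1,\qquad k_i=\frac{K_i}{1+dK_i},\qquad K_{i-1}=K_i+k_i,
\]
\[
L_i(S)=\frac{1}{K_i}\Big(A-\sum_{j>i}k_ja_j-S\Big).
\]
Backward induction on first-order conditions, as in Pal and Sarkar (2001) and Badev et al.\ (2026), would give $q_j=k_j(m+a_j)$. We call a stage-$i$ history \emph{regular} if its continuation satisfies this equation for all $j>i$. We say that \emph{play is regular} if the empty history is regular. The \emph{excess} of a stage-$i$ history is
\begin{equation}\label{excess}
E=\sum_{j>i}\big[k_j(m+a_j)-q_j\big]=K_i\big[m-L_i(S)\big].
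\end{equation}
A regular history has zero excess and margin $L_i(S)$.

Stage $i$ is \emph{regular above $r$} if a stage-$i$ history is regular whenever its margin exceeds $r$, and also whenever $L_i(S)>r$. It is then regular above every larger number. Stage $i$ is \emph{capped} if no stage-$i$ history has positive excess. Stage $n$ is capped and is regular above every number. The first lemma carries these properties backwards. We write $x^+=\max\{x,0\}$ and, for $d>0$,
\[
\kappa_i=dK_i,\qquad \lambda_i=\frac{1+\kappa_i}{\sqrt{\kappa_i(\kappa_i+2)}}>1 .
\]

\head{Lemma 1.} \emph{Let stage $i\ge1$ be regular above $r$.}

\emph{(i) Every stage-$(i-1)$ history with margin above $\max\{r,-a_i\}$ is regular.}

\emph{(ii) If $r\le-a_i$ or stage $i$ is capped, then stage $i-1$ is regular above $\max\{r,-a_i\}$. If both conditions hold, stage $i-1$ is also capped.}

\emph{(iii) If $d>0$ and $r\ge-a_i$, then stage $i-1$ is regular above $\lambda_i(r+a_i)-a_i$.}

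\emph{(iv) Let $d=0$ and $t,X\ge0$. Suppose that all stage-$i$ histories with margin above $-t$ are regular, and that all others have excess at most $X$. Then stage $i-1$ is regular above}
\[
\max\Big\{r,\ -a_i,\ \sqrt{(a_i-t)^+X/K_i}-t\Big\}.
\]

\noindent\textbf{Proof.} See the Appendix.

\medskip\noindent Part (ii) has three consequences that we use often.
\begin{itemize}
\item[(A)] If $i<n$ and $a_{i+1}\le\cdots\le a_n$, then stage $i$ is capped and is regular above $-a_{i+1}$.
\item[(B)] Stage $n-2$ is regular above $-\min\{a_{n-1},a_n\}$, hence above $0$.
\item[(C)] If $n\ge3$ and $a_n\ge\min\{a_{n-2},a_{n-1}\}$, then stage $n-3$ is regular above $0$. Here either stage $n-2$ is capped, or its threshold is $-a_n\le-a_{n-2}$.
\end{itemize}
The next lemma treats the case left out by (C) when costs are linear. Note that $k_i=K_i=2^{n-i}$ when $d=0$.

\head{Lemma 2.} \emph{Let $d=0$, $n\ge3$ and $t=a_n<\min\{a_{n-2},a_{n-1}\}$. Put}
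\[
\bar r=\tfrac12\sqrt{(a_{n-2}-t)(a_{n-1}-t)}-t .
\]

\emph{(i) Every stage-$(n-2)$ history has excess at most $a_{n-1}-t$.}

\emph{(ii) Stage $n-3$ is regular above $\bar r$. If $L_{n-3}(S)=\bar r$, the quantity $4(\bar r+a_{n-2})$ is a best reply of manager $n-2$ and leads to margin $\bar r$.}

\emph{(iii) Every stage-$(n-3)$ history with margin above $-t$ is regular and has margin at least $\bar r$.}

\head{Proof.} See the Appendix.

\medskip\noindent Thus the margin drops from $\bar r$ to at most $-a_n$ as soon as the first $n-3$ firms pass a critical total. Beyond that total, manager $n-2$ expands so much that manager $n-1$ drives the last firm out. The prospect of this price war can restrain all earlier managers.

\subsection{Delegation stage}

Let $H_i=K_0-k_i$ and $h_i=H_i/(1+dH_i)$, and define
\begin{equation}\label{star}
m^*=\frac{A}{1+\sum_jh_j},\qquad a_i^*=\Big(\frac{h_i}{k_i}-1\Big)m^*,\qquad q_i^*=h_im^* .
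\end{equation}
The corresponding profits are $u_i^*=(h_i-dh_i^2/2)(m^*)^2$. For $d=0$ these are the values found by LS:
\begin{equation}\label{LS}
m^*=\frac{A}{(n-1)2^n+2},\quad a_i^*=(2^i-2)m^*,\quad u_i^*=2^{n-i}(2^i-1)(m^*)^2 .
\end{equation}

\head{Lemma 3.} \emph{Let $d\ge0$.}

\emph{(i) We have $0=a_1^*<\cdots<a_n^*$ and $0<u_1^*<\cdots<u_n^*$. Every continuation equilibrium at $\ba^*$ yields the quantities $q_i^*$.}

\emph{(ii) Let owner $i$ deviate from $\ba^*$ to the rate $t$. He does not gain if the resulting play is regular. He can gain only if $i\ge4$ and $t<a^*_{i-2}$. For such $i$ and $t$, stage $i-1$ is capped and stage $i-2$ is regular above $-t$.}

\emph{(iii) Suppose that an SPNE has rates $\ba$ and a positive margin, and that play is regular at all rate profiles in a neighborhood of $\ba$. Then $\ba=\ba^*$.}

\head{Proof.} See the Appendix.

\medskip\noindent The ranking in (i) has a simple source. Under regular play, owner $i$ picks a point on a residual demand curve of slope $-H_i$, where $H_i=1+\sum_{j\ne i}k_j$. Early managers respond more strongly to the price than late ones. A late owner therefore faces more responsive rivals and prefers a larger quantity. The difficulty is to show that play is regular where it matters, however many stages there are. Our first main result does this.

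\head{Proposition 1.} \emph{Let $n\ge2$.}

\emph{(i) If $d\ge2/9$, then $G_S$ has an SPNE with the rates and quantities (\ref{star}). In it, $a_n^*>\cdots>a_1^*=0$ and $u_n^*>\cdots>u_1^*$.}

\emph{(ii) If $d\ge1/2$, every SPNE of $G_S$ has these rates and quantities.}

\head{Proof.} See the Appendix.

\medskip\noindent With linear costs the answer depends on the number of firms.

\head{Proposition 2.} \emph{Let $d=0$ and $n\ge2$.}

\emph{(i) Every SPNE with $u_1\le\cdots\le u_n$ and $u_n>0$ has the rates $\ba^*$.}

\emph{(ii) There is an SPNE with the rates $\ba^*$ if and only if $n\le5$.}

\noindent\emph{Hence $G_S$ has an SPNE satisfying (\ref{rank}) if and only if $n\le5$.}

\head{Proof.} See the Appendix.

\medskip\noindent For example, let $n=6$ and $A=322$. Then $\ba^*=(0,2,6,14,30,62)$, the margin is $1$ and firm 6 earns $63$. If its owner cuts his rate from $62$ to $2$, the early managers stop short of the price war of Lemma 2. In every continuation equilibrium the margin is at least $2\sqrt{21}-2>7$, and firm 6 earns at least $84-4\sqrt{21}>65$. A slight convexity of costs does not remove this deviation.

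\head{Corollary 1.} \emph{For each $n\ge6$ there is $\varepsilon_n>0$ such that no SPNE has the rates $\ba^*$ when $0\le d<\varepsilon_n$.}

\head{Proof.} See the Appendix.

\medskip\noindent The threat that destroys $\ba^*$ supports equilibria of another kind.

\head{Proposition 3.} \emph{Let $d=0$ and $n\ge5$. For every $x$ with
\[
A/2^n\le x\le(\sqrt2-1)A/8,
\]
there is an SPNE with margin $x$ in which $q_1=\cdots=q_{n-3}=0$ and $0<u_n<\min\{u_{n-2},u_{n-1}\}$. No SPNE has a margin above $(\sqrt2-1)A/8$.}

\head{Proof.} See the Appendix.

\subsection{Comparison with Cournot competition}

Let $G_C$ be the game in which the managers move simultaneously after stage 0. For $d=0$, the equilibrium of Vickers (1985) has margin $A/(n^2+1)$ and profit $nA^2/(n^2+1)^2$ per firm. LS conclude that sequential play yields more output than this and, for $n\ge3$, less profit for every firm. Their output comparison holds when $d\ge1/2$, while both comparisons can fail when $d=0$.

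\head{Corollary 2.} \emph{(i) If $d\ge1/2$ and $n\ge2$, total output is higher in every SPNE of $G_S$ than in every SPNE of $G_C$.}

\emph{(ii) If $d=0$ and $n\ge5$, some SPNE of $G_S$ has lower total output than Vickers' equilibrium and gives firms $n-2$ and $n-1$ higher profits.}

\head{Proof.} (i) In $G_C$ the quantities satisfy $q_j=k_n(m+a_j)^+$. These equations and $m=A-Q$ determine $m$ as a continuous function of $\ba$. In an SPNE we have $m>0$, since otherwise an active firm makes a loss. Hence $q_j=k_n(m+a_j)$ at all nearby rates. The proof of Lemma 3(iii), with every $k_j$ replaced by $k_n$, gives $m=A/(1+nh)$, where $h=H/(1+dH)$ and $H=1+(n-1)k_n$. Since $H_i\ge H$ for all $i$ and $H_n>H$, we get $m^*<m$. Now apply Proposition 1(ii).

(ii) Take the equilibrium built in the proof of Proposition 3 with margin $x=(\sqrt2-1)A/8>A/20>A/(n^2+1)$. By (\ref{three}) with $s=\sqrt2$, both firms earn more than $7x^2>A^2/60$. The Cournot profit is at most $5A^2/676$. \qed

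\section{Conclusions}

With linear demand, delegation gives late movers an advantage in markets of any size, provided that costs are sufficiently convex or goods sufficiently differentiated. With linear costs and a homogeneous good, the full late-mover ranking is an equilibrium outcome only up to five firms. Beyond that size, the last owner gains more by provoking the threat of a price war than by making his own manager aggressive.

We do not claim that the constants $2/9$ and $1/2$ are the best possible, and we have not described all equilibria for $d<1/2$. Nonlinear demand also remains to be studied.

\section*{Appendix}

\noindent\textbf{Proof of Lemma 1.} Fix a stage-$(i-1)$ history with total $S$, and put
\[
y=L_{i-1}(S),\qquad F(q)=\big(L_i(S+q)+a_i\big)q-\tfrac d2q^2 .
\]
The function $F$ is strictly concave, and $F'(q)=L_i(S+q)+a_i-q/k_i$. Its maximizer over the real line is $\hat q=k_i(y+a_i)$, and $L_i(S+\hat q)=y$.

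By the margin $m$ and excess $E$ of a quantity $q$ we mean those of the stage-$i$ history that it creates. By (\ref{excess}), $q$ pays manager $i$ the amount $F(q)+qE/K_i$. For $d>0$,
\begin{equation}\label{val}
F(\hat q)=k_i\Big(1-\frac{dk_i}2\Big)(y+a_i)^2=\frac{(y+a_i)^2}{2d\lambda_i^2}.
\end{equation}
For $d=0$ we have $F(\hat q)=K_i(y+a_i)^2$ and $q=K_i(2y+a_i-m)+E$. Hence $q$ pays
\begin{equation}\label{pay}
(m+a_i)q=F(\hat q)-K_i(y-m)^2+(m+a_i)E .
\end{equation}

(i) Let the chosen quantity $q$ have margin $m>\max\{r,-a_i\}$. Its stage-$i$ history is regular, so $L_i(S+q)=m>r$. All nearby quantities then create regular histories, and so $q$ is a local maximizer of $F$ on $[0,\infty)$. If $q=0$, then $F'(0)=m+a_i>0$, which is impossible. Thus $F'(q)=0$, that is, $q=k_i(m+a_i)$.

(ii)--(iv) Each claimed threshold is at least $\max\{r,-a_i\}$. By (i), it suffices to show that manager $i$ chooses $\hat q$ when $y$ exceeds the threshold. In that case $\hat q$ is positive, creates a regular history and pays $F(\hat q)>0$. Any other quantity with $E\le0$ pays at most $F(q)<F(\hat q)$. It remains to consider a quantity with $E>0$. Its margin satisfies $m\le r$.

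In (ii), either no such quantity exists or it pays at most zero. In (iii), it pays at most $(r+a_i)^2/(2d)$, which is less than $F(\hat q)$ by (\ref{val}). In (iv) we have $m\le-t<y$. If $m+a_i\le0$, the quantity pays at most zero. Otherwise, by (\ref{pay}), it pays at most
\[
F(\hat q)-K_i(y+t)^2+(a_i-t)^+X<F(\hat q).
\]

Finally, suppose that both conditions in (ii) hold. A stage-$(i-1)$ history with $m>-a_i$ is regular. If $m\le-a_i$, its excess equals the excess of the following stage-$i$ history plus $k_i(m+a_i)-q_i$, and both terms are nonpositive. So stage $i-1$ is capped. \qed

\head{Proof of Lemma 2.} Put $e=a_{n-1}-t>0$. After a total $S$, manager $n$ produces $q_n=(m+t)^+$ and the margin is $\min\{A-S,(A-t-S)/2\}$.

(i) The margin falls at a rate of at most one as $q_{n-1}$ rises, so optimality requires $q_{n-1}\ge m+a_{n-1}$. Also $q_n\ge m+t$. By (\ref{excess}), the excess is at most $m+a_{n-1}$. This is at most $e$ if $m\le-t$. If $m>-t$, the excess is zero by (B).

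(ii) Apply Lemma 1(iv) with $i=n-2$, $K_i=4$, $r=-t$ and $X=e$. When $y=\bar r$, the same comparison of payoffs holds with a weak inequality.

(iii) The history is regular by (B) and Lemma 1(i). So its margin is $y=L_{n-3}(S)>-t$, and manager $n-2$ earns $F(\hat q)$. He could instead bring the total to $A+t-e$ by producing $4(2y+a_{n-2}+t)+e>0$. The payoff of manager $n-1$ from a quantity $q$ would then be $q\min\{2e-q,(3e-q)/2\}$, which has the unique maximizer $q=e$. The margin would be $-t$ and the excess would be $e$. By (\ref{pay}), optimality of $\hat q$ requires $4(y+t)^2\ge(a_{n-2}-t)e$. That is, $y\ge\bar r$. \qed

\head{Proof of Lemma 3.} (i) Both $K_i$ and $k_i$ are strictly decreasing in $i$, so $H_i$ and $h_i$ are strictly increasing. Since $H_1=K_1$, we have $h_1=k_1$. The two rankings follow, the second because $dh_i<1$. At $\ba^*$ we have $L_0(0)=m^*>0$, so play is regular by (A), and $q_i=k_i(m^*+a_i^*)=q_i^*$.

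(ii) Under regular play,
\begin{equation}\label{res}
q_i=R_i-H_im,\qquad\text{where } R_i=A-\sum_{j\ne i}k_ja_j .
\end{equation}
Along this line, which does not depend on $a_i$, profit is a strictly concave function of $q_i$ with derivative $m-q_i/h_i$. At $\ba^*$ the derivative is zero. This proves the first claim.

Let $\tau=\min\{t,a^*_{i+1}\}$, with $\tau=t$ if $i=n$. By (A) and Lemma 1(ii), stage $i-1$ is regular above $-\tau$. Suppose that $i\ge2$. If $t\ge a^*_{i-1}$, then stage $i-2$ is regular above $-a^*_{i-1}$. If $t<a^*_{i-1}$, then stage $i-1$ is capped, and so stage $i-2$ is regular above $-t$.

It follows that stage 0 is regular above $0$ if $i\le2$. By repeated use of Lemma 1(ii), the same holds if $i\ge3$ and $t\ge a^*_{i-2}$, an inequality that is automatic for $i=3$. In these cases either play is regular or $m\le0$, and the owner does not gain.

(iii) Near $\ba$, the quantity $q_i$ is affine in $a_i$ with slope $k_i(1-k_i/K_0)>0$. Optimality along (\ref{res}) gives $q_i\ge h_im$, with equality if $a_i>0$. If $a_i=0$, then $q_i=k_im\le h_im$. So $q_i=h_im$ for all $i$. Summing gives $m=m^*$, and then $a_i=q_i/k_i-m=a_i^*$. \qed

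\head{Proof of Proposition 1.} Define $r_{n-2}(\ba)=0$ and
\[
r_{i-1}(\ba)=\lambda_ir_i(\ba)+(\lambda_i-1)a_i,\qquad 1\le i\le n-2 .
\]
These functions are nonnegative, continuous and nondecreasing in the rates. By (B) and Lemma 1(iii), stage $i$ is regular above $r_i(\ba)$ in every continuation equilibrium. The following claim bounds these thresholds uniformly in $n$.

\smallskip\noindent\emph{Claim. Let $(\beta,\theta)$ be $(1,2/3)$ or $(2,5/4)$. Let $M>0$, $1\le i\le n-2$ and $\kappa_i\ge\theta$. If
\[
r_i\le(1-\theta/\kappa_i)M\qquad\text{and}\qquad M+a_i\le\beta(1+1/\kappa_i)M,
\]
then $r_{i-1}\le(1-\theta/\kappa_{i-1})M$.}

\smallskip To prove it, put $v=\sqrt{\kappa_i/(\kappa_i+2)}$. We have $v\ge1/2$ in the first case and $v>3/5$ in the second, so $\beta\le\theta(1+v)$. From $\kappa_{i-1}=\kappa_i(\kappa_i+2)/(\kappa_i+1)$ and $\lambda_i=(1+v^2)/(2v)$ we obtain
\[
\frac{\kappa_i}{\kappa_{i-1}}=\lambda_iv,\qquad(\lambda_i-1)(1+\kappa_i)=\lambda_i\,\frac{1-v}{1+v}.
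\]
Therefore
\begin{align*}
M-r_{i-1}&=\lambda_i(M-r_i)-(\lambda_i-1)(M+a_i)\\
&\ge\frac{\lambda_iM}{\kappa_i}\Big[\theta-\beta\,\frac{1-v}{1+v}\Big]
\ \ge\ \frac{\lambda_iM\theta v}{\kappa_i}=\frac{\theta M}{\kappa_{i-1}},
\end{align*}
which proves the claim.

Note that $\kappa_{n-2}$ increases with $d$, and that $\kappa_i\ge\kappa_{n-2}$ for $i\le n-2$. At $d=2/9$ we have $\kappa_{n-1}=40/99>2/5$, so $\kappa_{n-2}>24/35>2/3$. At $d=1/2$ we have $\kappa_{n-2}=85/66>5/4$.

\smallskip(i) Select any continuation equilibrium at each rate profile. By Lemma 3(ii), we need only consider a deviation from $\ba^*$ by an owner $i\ge4$ to a lower rate. Call the resulting profile $\ba$.

Since $h_j<1/d$, we have $m^*+a_j^*=h_jm^*/k_j<(1+1/\kappa_j)m^*$ for all $j$. Induction on the claim, with $(\beta,\theta)=(1,2/3)$ and $M=m^*$, gives $r_0(\ba^*)<m^*$. As $a_1^*=0$,
\[
r_1(\ba)\le r_1(\ba^*)=r_0(\ba^*)/\lambda_1<m^*/\lambda_1 .
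\]
If the margin after the deviation exceeds $r_1(\ba)$, play is regular by Lemma 1(i), and the owner does not gain. Otherwise his profit is at most
\[
\frac{(m^+)^2}{2d}<\frac{(m^*)^2}{2d\lambda_1^2}=u_1^*<u_i^*,
\]
where the equality is (\ref{val}) for manager 1 at $\ba^*$. So $\ba^*$ is part of an SPNE, and Lemma 3(i) gives the rest.

\smallskip(ii) Take an SPNE with rates $\ba$ and margin $m$. If $m\le0$, then $Q\ge A>0$ and an active firm makes a loss. Hence $m>0$.

We show by backward induction that $r_i(\ba)\le(1-5/(4\kappa_i))m$ for $0\le i\le n-2$. This holds for $i=n-2$. Suppose that it holds for some $i\ge1$. Then $m>r_i(\ba)$, so Lemma 1(i) gives $q_i=k_i(m+a_i)>0$. Since $u_i\ge0$, we have $dq_i\le2m$, which is the inequality $m+a_i\le2(1+1/\kappa_i)m$. The claim, with $(\beta,\theta)=(2,5/4)$ and $M=m$, completes the step.

Thus $m>r_0(\ba)$. Play is therefore regular, and $L_0(0)=m>r_0(\ba)$. Both $L_0(0)$ and $r_0$ are continuous in the rates, so play is regular near $\ba$. Parts (iii) and (i) of Lemma 3 finish the proof. \qed

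\head{Proof of Proposition 2.} (i) We have $m>0$ and $q_1\le\cdots\le q_n$. Suppose that $a_{j+1}<\cdots<a_n$, which is vacuous for $j=n-1$. By (A) and Lemma 1(i),
\[
q_j=2K_{j+1}(m+a_j),\qquad q_{j+1}=K_{j+1}(m+a_{j+1}).
\]
Hence $a_{j+1}\ge m+2a_j>a_j$. By induction the rates are strictly increasing, and so are all nearby profiles. By (A), stage 0 is regular above $0$ at all these profiles. At $\ba$ we have $L_0(0)=m>0$, and $L_0(0)$ stays positive nearby. Lemma 3(iii) gives $\ba=\ba^*$.

\smallskip(ii) The game is homogeneous in $A$, the rates and the quantities, so we may take $m^*=1$ in (\ref{LS}). Then $a_j^*=2^j-2$ and $A=(n-1)2^n+2$.

\smallskip\emph{The case $n\le5$.} Select any continuation equilibria. By Lemma 3(ii), only two kinds of deviation need checking. We may assume that they lead to irregular play with $m>0$. In both, the deviator $i$ produces $K_i(m+t)$, because stage $i-2$ is regular above $-t$.

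First, let $i=4$ and $t<2$. Stage 3 is capped, so a stage-2 history with margin at most $-t$ has excess at most $6K_3=3K_2$. By Lemma 1(iv), stage 1 is regular above $\sqrt6-t$. Since play is irregular, Lemma 1(i) gives $m+t\le\sqrt6$. Hence $u_4\le6K_4<15K_4=u_4^*$.

Second, let $i=n=5$ and $t<6$. By Lemma 2, stage 2 is regular above $\sqrt{21}-t$, and all stage-2 histories with margin above $-t$ are regular. By Lemma 2(i), the other stage-2 histories have excess at most $14+4\cdot6=38$. Now $2\cdot38/8<21$ and $-2<\sqrt{21}-t$, so Lemma 1(iv) shows that stage 1 is regular above $\sqrt{21}-t$. As before, $m+t\le\sqrt{21}$. Hence $u_5\le21<31=u_5^*$.

\smallskip\emph{The case $n\ge6$.} Put $z=2^{n-4}\ge4$, and let owner $n$ deviate to $t=a^*_{n-4}=z-2$. Fix any continuation equilibrium. The rates of managers $n-3$, $n-2$ and $n-1$ exceed $t$ by $z$, $3z$ and $7z$. Lemma 2 applies, with
\[
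\bar r+t=\frac{\sqrt{21}}2\,z>\frac94\,z,\qquad L_{n-3}(S)+t=\frac{A+t-26z-S}{8}.
\]
In particular $\bar r>0$. Since $19/8>\sqrt{21}/2$, every stage-$(n-3)$ history with total $A+t-45z$ has margin above $\bar r$.

Let $\sigma=A+t-65z=(16n-80)z>0$. Consider manager $n-3$ after a total $S<\sigma$, and put $Y=A+t-S>65z$. The quantity $Y-45z$ pays him more than
\[
\tfrac{13}4z\,(Y-45z)>zY .
\]
A quantity with margin $-t-w$, where $w\ge0$, is at most $Y+w$. It therefore pays at most $(z-w)^+(Y+w)\le zY$. So every stage-$(n-4)$ history with total below $\sigma$ has margin above $-t$. By Lemma 2(iii), that margin is at least $\bar r$.

This property passes from stage $j$ to stage $j-1$ for $1\le j\le n-4$. After a total $S<\sigma$, manager $j$ gets a positive payoff from the quantity $(\sigma-S)/2$. His equilibrium payoff is then positive, so $m>-a_j^*\ge-t$, and again $m\ge\bar r$ by Lemma 2(iii).

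Since $\sigma>0$, the margin after the deviation is at least $\bar r$. Hence
\[
u_n\ge\bar r(\bar r+t)=z\Big[\Big(\frac{21}4-\frac{\sqrt{21}}2\Big)z+\sqrt{21}\Big]\ge(21-\sqrt{21})z>16z .
\]
As $u_n^*=2^n-1=16z-1$, the deviation is profitable. \qed

\head{Proof of Corollary 1.} We use the closedness of the set of equilibrium paths (Harris 1985; B\"orgers 1991), and recall the argument. Confine $d$, the rates and the quantities to sufficiently large compact intervals. For a stage-$i$ history $g$, let $\Gamma_i(d,\ba,g)$ be the nonempty set of quantity vectors generated by pure SPNE of the following subgame. A vector lies in $\Gamma_{i-1}(d,\ba,g)$ if and only if it lies in $\Gamma_i(d,\ba,(g,q_i))$ and gives manager $i$ at least
\[
\sup_q\ \min\{T_i(\mathbf q):\mathbf q\in\Gamma_i(d,\ba,(g,q))\}.
\]
If $\Gamma_i$ has a closed graph, the minimum is attained and is lower semicontinuous. The supremum is then lower semicontinuous too, so $\Gamma_{i-1}$ has a closed graph. By induction from $i=n$, the same holds for $\Gamma_0$.

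The lowest profit of firm $n$ over continuation equilibria is therefore lower semicontinuous in $(d,\ba)$. Since $\ba^*$ and $u_n^*$ are continuous in $d$, the strict gain from deviating to $a^*_{n-4}$ persists for small $d$. \qed

\head{Proof of Proposition 3.} For any rates, put $Z=4a_{n-2}+2a_{n-1}+a_n$. Let $r=\bar r^{\,+}$ if $a_n<\min\{a_{n-2},a_{n-1}\}$, and let $r=0$ otherwise. By Lemma 2 and (C), stage $n-3$ is regular above $r$. By (B) and Lemma 1(i), every stage-$(n-3)$ history with a positive margin is regular.

\smallskip\emph{Step 1: the upper bound.} Let the margin be $m>0$. The outputs of the last three firms give $A\ge8m+Z$. If $m\le r$, then
\[
Z\ge4\sqrt{2a_{n-2}a_{n-1}}\ge8\sqrt2\,m,
\]
and so $m\le(\sqrt2-1)A/8$.

Now let $m>r$. Lemma 1(i) gives $A\ge16m+8a_{n-3}+Z$. By Lemma 1(iv) with $t=0$ and $X=Z$, stage $n-4$ is regular above $\max\{r,\sqrt{a_{n-3}Z/8}\}$. If $m$ exceeds this number, then $q_{n-4}\ge16m$. If it does not, then $8a_{n-3}+Z\ge2\sqrt{8a_{n-3}Z}\ge16m$. In both cases $m\le A/32<(\sqrt2-1)A/8$.

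\smallskip\emph{Step 2: if $a_1=\cdots=a_{n-3}=0$ and $m>r$, then play is regular.} For $r=0$ this follows from Lemma 1(ii). Let $r>0$ and $\sigma=A-Z-8r$. By Lemma 2, a positive margin is at least $r$ and requires $q_1+\cdots+q_{n-3}\le\sigma$. The inequality is strict if the margin exceeds $r$.

Conversely, for $j\le n-3$, a stage-$j$ history with $S<\sigma$ has margin at least $r$. This holds for $j=n-3$. It passes from $j$ to $j-1$ because the quantity $(\sigma-S)/2$ gives manager $j$ a positive payoff. So after a total $S<\sigma$, manager $j$ earns at least $W=r(\sigma-S)$, and no quantity with margin at most $r$ pays him more than $W$.

Put $\varphi_j=r\big(1+\sqrt{1-8/K_j}\big)$, so that $r=\varphi_{n-3}<\varphi_{n-4}<\cdots$. With $y=L_{j-1}(S)$,
\begin{equation}\label{W}
W=r(2K_jy-8r),\qquad K_jy^2-W=K_j\big[(y-r)^2-(\varphi_j-r)^2\big].
\end{equation}
By (\ref{pay}), a quantity that creates a regular history with margin $m$ pays $K_jm(2y-m)\le K_jy^2$, with equality only for $\hat q$. We prove two statements for $j=n-3,\dots,1$:
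\begin{itemize}
\item[$(\mathrm{I}_j)$] every stage-$(j-1)$ history with margin above $r$ is regular;
\item[$(\mathrm{II}_j)$] stage $j-1$ is regular above $\varphi_j$.
\end{itemize}

Statement $(\mathrm I_{n-3})$ is Lemma 1(i). Let $j<n-3$, and let the choice of manager $j$ have margin $m>r$. Then $S<\sigma$, and $(\mathrm I_{j+1})$ gives $K_jm(2y-m)\ge W$. If $y<r$, the left side is less than $K_jr(2y-r)\le W$. So $y\ge r$, and (\ref{W}) gives $y\ge\varphi_j>\varphi_{j+1}$. By $(\mathrm{II}_{j+1})$, the quantity $\hat q$ pays $K_jy^2$, so it is the chosen quantity. This proves $(\mathrm I_j)$.

For $(\mathrm{II}_j)$, let $y>\varphi_j$. Then $S<\sigma$. Stage $j$ is regular above $r$ if $j=n-3$, and above $\varphi_{j+1}$ otherwise. So $\hat q$ creates a regular history and pays $K_jy^2>W$. Every other quantity either creates a regular history or pays at most $W$. Hence $\hat q$ is chosen. Together with $(\mathrm I_j)$, this proves $(\mathrm{II}_j)$. Statement $(\mathrm I_1)$ is the assertion of Step 2.

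\smallskip\emph{Step 3: the equilibria.} Write $N=2^n\ge32$. As $s$ runs over $[\sqrt2,N/4]$, the number $x=A/(8+4s+8/s)$ takes every value in the stated interval. Let
\[
a_{n-2}=2x/s,\qquad a_{n-1}=2xs,\qquad a_j=0\ \text{ for all other } j .
\]
Then $\bar r=x=L_{n-3}(0)$. By Lemma 2(iii), any positive output of the first $n-3$ firms leads to $m\le0$, whatever their own rates. So no owner among them can earn a positive profit.

Take any continuation equilibrium at these rates, and change it only at histories in which nothing has yet been produced. There, let managers $1,\dots,n-3$ produce zero, and let manager $n-2$ produce $4(x+a_{n-2})$. By the preceding paragraph and Lemma 2(ii), this is again a continuation equilibrium. Its margin is $x$, and
\begin{equation}\label{three}
u_{n-2}=4(1+2/s)x^2,\qquad u_{n-1}=2(1+2s)x^2,\qquad u_n=x^2 .
\end{equation}
Select arbitrary continuation equilibria at all other rates.

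Let an owner $i\ge n-2$ deviate to $b\ne a_i$, and let $r$ now refer to the new profile. We may assume that $m>0$, so his profit is $K_im(m+b)$. If $i<n$, then $b<a_i$. Indeed, a higher rate gives $\bar r>x>L_{n-3}(0)$, and Lemma 2(iii) then excludes a positive margin.

Suppose that $m\le r$. If $i<n$, then $m\le x$ and $b<a_i$. If $i=n$, then $m+b\le x$. In neither case does the owner gain.

Suppose that $m>r$. Play is regular by Step 2, so by (\ref{res}) his profit is at most $R_i^2/(4H_i)$. For $i=n-2,\ n-1,\ n$ this bound equals, respectively,
\[
\frac{16(1+1/s)^2x^2}{N-4},\qquad\frac{4(2+s)^2x^2}{N-2},\qquad\frac{16x^2}{N-1}.
\]
The first is below $4x^2$ and the third is below $x^2$. The second is at most $2(1+2s)x^2$, because $2+s\le1+2s$ and $2(2+s)\le N-2$. By (\ref{three}), no deviation is profitable. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
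\item Anderson, S. and Engers, M. (1992), Stackelberg versus Cournot oligopoly equilibrium, International Journal of Industrial Organization, 10, 127--135.
\item Badev, A., Pavlov, M. and Zlatanov, B. (2026), Equilibrium in the canonical Stackelberg triopoly via response functions and fixed-point theory, arXiv:2604.26487.
\item B\"orgers, T. (1991), Upper hemicontinuity of the correspondence of subgame-perfect equilibrium outcomes, Journal of Mathematical Economics, 20, 89--106.
\item Boyer, M. and Moreaux, M. (1986), Perfect competition as the limit of a hierarchical market game, Economics Letters, 22, 115--118.
\item Delbono, F. and Lambertini, L. (2023), Stackelberg leadership and managerial delegation under hyperbolic demand, Economics Letters, 224, 111006.
\item Dixit, A. (1979), A model of duopoly suggesting a theory of entry barriers, Bell Journal of Economics, 10, 20--32.
\item Fershtman, C. and Judd, K. L. (1987), Equilibrium incentives in oligopoly, American Economic Review, 77, 927--940.
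\item Gal-Or, E. (1985), First mover and second mover advantages, International Economic Review, 26, 649--653.
\item Gilbert, R. and Vives, X. (1986), Entry deterrence and the free rider problem, Review of Economic Studies, 53, 71--83.
\item Harris, C. (1985), Existence and characterization of perfect equilibrium in games of perfect information, Econometrica, 53, 613--628.
\item Hellwig, M. and Leininger, W. (1987), On the existence of subgame-perfect equilibrium in infinite-action games of perfect information, Journal of Economic Theory, 43, 55--75.
\item Hinnosaar, T. (2021), Stackelberg independence, Journal of Industrial Economics, 69, 214--238.
\item Hinnosaar, T. (2024), Optimal sequential contests, Theoretical Economics, 19, 207--244.
\item Kopel, M. and L\"offler, C. (2008), Commitment, first-mover and second-mover advantage, Journal of Economics, 94, 143--166.
\item Lekeas, P. V. and Stamatopoulos, G. (2011), Strategic delegation in a sequential model with multiple stages, arXiv:1107.3198.
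\item Ludwick, R. E. (1994), Reversing roles: Stackelberg incentive contract equilibrium, Federal Trade Commission, Bureau of Economics Working Paper 206.
\item Michelacakis, N. (2016), Strategic delegation effects on Cournot and Stackelberg competition, MPRA Paper 71052.
\item Pal, D. and Sarkar, J. (2001), A Stackelberg oligopoly with non-identical firms, Bulletin of Economic Research, 53, 127--134.
\item Sklivas, S. (1987), The strategic choice of managerial incentives, Rand Journal of Economics, 18, 452--458.
\item Stamatopoulos, G. (2016), Cournot and Stackelberg equilibrium under strategic delegation: an equivalence result, Theory and Decision, 81, 553--570.
\item Vickers, J. (1985), Delegation and the theory of the firm, Economic Journal, 95, 138--147.
\end{list}

\end{document}
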